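# Latent Prediction Errors Need Not Compound: Minimax Control Bounds for Regularized Latent Dynamics Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Latent Dynamics Prediction (RLDP) learns state features for zero-shot RL from a next-latent prediction loss and an orthogonality penalty. Jajoo et al. (2026) showed that a loss $L$ gives a control gap of order $H^2\sqrt L$, where $H=1/(1-\gamma)$. We ask when the second factor of $H$ is needed. On long exploratory trajectories, we show that the irreducible part of the loss costs only $\min\{H^{3/2},H\sqrt d\}\sqrt L$ for $d$ features, with no mixing assumption. If, in addition, no feature is slow, the entire loss costs $H\sqrt L$, in any dimension and for any nonlinear predictor. Both statements follow from one bound, which we prove optimal up to a universal constant, simultaneously in the horizon, dimension, coverage, exploration level, feature speed, bias and loss. We also find the exact value of the loss at which the guarantee ends.

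## 1 Introduction

Zero-shot reinforcement learning (RL) asks for an agent that can handle new rewards after pretraining on reward-free data (Touati et al., 2022). Behavioral Foundation Models approach this problem by expressing tasks through a learned state representation. RLDP (Jajoo et al., 2026) trains that representation to predict its own future while keeping its second moment near the identity.

The main theoretical result for RLDP turns the pretraining loss into a control guarantee. Its bound is quadratic in the effective horizon $H$. One factor comes from summing Bellman residuals over time. The other comes from multiplying each prediction error by a value readout of size $H$. At fixed loss and coverage, the guarantee is therefore empty once $H$ is of order $1/\sqrt L$. In a stochastic environment a better predictor may not help, since part of $L$ is transition noise.

That analysis does not use the fact that offline transitions come from trajectories. Along a trajectory, a value function can rise only slowly in expectation, and each poor action makes it fall. If the data contain poor actions, the falls must be small on average. This leads to our question:

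<p align="center"><i>How much does control amplify latent prediction error when the data are exploratory trajectories?</i></p>

We make three contributions. 1. We prove a bound for the same greedy policy that is never worse than the earlier one, allows inexact linear fits, and removes up to a full factor of $H$. 2. We prove a matching lower bound against all policies that act on the features. 3. We extend the guarantee to the largest possible range of losses.

| Setting | Control gap, in units of $DR\sqrt L$ |
|---|---|
| Jajoo et al. (2026), $L<\lambda$ | $H^2(1-\sqrt{L/\lambda})^{-1/2}$ |
| Any data, $L<\lambda d/(d-1)$ | $\sqrt2\,H^2$ |
| Balanced data, unbiased predictor | $O(\min\{H^{3/2}/\sqrt\beta,\ H\sqrt{d_\phi}/\beta\})$ |
| Balanced data, any predictor | $O(H/(\beta\omega^2))$ |

**Table 1:** Guarantees with an exact critic and actor. Here $D$ measures coverage, $R$ bounds the reward, $\lambda$ is the regularization weight, $\beta$ the exploration level, $\omega$ the feature speed, and $d_\phi\le2d$ when $L\le\lambda/4$.

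## 2 Related Work

**Control bounds for latent models** usually multiply a prediction error by a Lipschitz constant or weight norm of the value function (Gelada et al., 2019; Fujimoto et al., 2025). The lemma of Jajoo et al. (2026), which is the closest result to ours, uses orthogonality to bound this multiplier by order $H$. The worst-case simulation lemma is already tight (Lobel & Parr, 2024), and smaller multipliers are available under contraction assumptions (Timor et al., 2026). Cui et al. (2026) bound terminal goal-reaching regret by a spectral loss that measures the error of the whole transition matrix. Bagatella et al. (2025) bound policy evaluation error by a successor-measure loss. We keep the RLDP loss, assume no regularity of the predictor, and bound the multiplier through the data.

**Expectation models** lose nothing when state values are linear (Wan et al., 2019). Kudashkina et al. (2021) showed that they can fail with linear action values, because expectation and maximization do not commute. We determine the worst-case size of this failure. The noise gadget in our lower bound is a repeated, small-amplitude version of their counterexample.

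**Proof techniques.** The passage from residuals to returns is the telescoping argument of Kakade & Langford (2002) and Xie & Jiang (2020), in the signed form used by Jajoo et al. (2026). Separating values from advantages goes back to Baird (1993). Our $\sqrt H$ saving is an off-policy relative of the total-variance argument of Azar et al. (2013). Comparing differences of squares with squared differences is familiar from proofs of Cheeger's inequality (Lawler & Sokal, 1988). Feature speed is a conditional-mean version of the criterion in slow feature analysis (Wiskott & Sejnowski, 2002).

## 3 Preliminaries

Consider an MDP $(\mathcal S,\mathcal A,P,\nu,\gamma)$ with a finite or compact metric action space and a reward $|r|\le R$. Let $J(\pi)=\mathbb E_\pi[\sum_{t\ge0}\gamma^tr(s_{t+1})]$ with $s_0\sim\nu$, and let $\pi^\star$ be optimal. Throughout, $H=1/(1-\gamma)$.

Offline transitions $(s,a,s')$ have law $\rho$, with $s'\sim P(\cdot\mid s,a)$. The laws of $s$ and $s'$ are $\mu$ and $\mu'$. Unless marked otherwise, $\mathbb E$ is expectation under $\rho$ and $\|\cdot\|$ is the $L^2(\rho)$ norm. For vectors, $|\xi|$ is the Euclidean norm and $|\xi|_B^2=\xi^\top B\xi$.

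**The RLDP loss** of an encoder $\phi:\mathcal S\to\mathbb R^d$ with $|\phi(s)|^2=d\ge2$ and a predictor $f=f(\phi(s),a)\in\mathbb R^d$ is
$$
L=\mathbb E|f-\phi(s')|^2+\lambda\|\Sigma-I_d\|_F^2,\qquad \Sigma=\mathbb E[\phi(s)\phi(s)^\top].
$$

**The critic** is $\widehat Q(s,a)=w_a^\top\phi(s)$, with $w_a$ continuous in $a$, and $\widehat V(s)=\max_a\widehat Q(s,a)$. The reward readout is $u$. As in Jajoo et al. (2026), we assume
$$
|u|_\Sigma\le R,\qquad \max_a|w_a|_\Sigma\le RH. \tag{1}
$$
The fit error is $\varepsilon_{\rm fit}=\|\zeta\|$, where
$$
\zeta=u^\top f+\gamma\max_bw_b^\top f-\widehat Q(s,a)+\mathbb E[r(s')-u^\top\phi(s')\mid s,a].
$$
We call the critic *exact* if $r=u^\top\phi$ and $\varepsilon_{\rm fit}=0$. The latent Bellman equation then holds on the data.

**The actor** $\widehat\pi$ only takes actions with $\widehat V(s)-\widehat Q(s,a)\le\varepsilon_{\rm act}$. Let $q_\pi$ be the density of the normalized discounted occupancy $d^\pi$ relative to the state-action marginal of $\rho$. We assume that $q_{\pi^\star}$ and $q_{\widehat\pi}$ exist, and set $D=\|q_{\pi^\star}-q_{\widehat\pi}\|$.

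**The existing guarantee** (Jajoo et al., 2026, Lemma 4.1) states that, for an exact critic and $L<\lambda$,
$$
J(\pi^\star)-J(\widehat\pi)\le DRH^2\sqrt{\frac{L}{1-\sqrt{L/\lambda}}}+H\varepsilon_{\rm act}. \tag{2}
$$

## 4 Method

We split the critic into a readout shared by all actions and the differences between actions. The shared readout commutes with expectation, so it only sees the bias of the predictor. The differences see the whole error, but exploratory data force them to be small.

### 4.1 Measuring Offline Data with RLDP Representations

Let $\lambda_d=\lambda d/(d-1)$ and suppose $L<\lambda_d$. Then $\Sigma$ is invertible (Appendix A.1), and we define
$$
\bar L=\frac{2L}{1+\sqrt{1-L/\lambda_d}}\in[L,2L],\qquad
d_\phi=\sup_s|\phi(s)|^2_{\Sigma^{-1}}\le\frac{d}{1-\sqrt{L/\lambda_d}}.
$$
Write $m=\mathbb E[\phi(s')\mid s,a]$.

**Bias.** Let $\Lambda$ be the least number with $\|\xi^\top(m-f)\|^2\le\Lambda|\xi|_\Sigma^2$ for all $\xi$. It always satisfies $\Lambda\le\bar L$. It excludes transition noise and counts only the worst direction of the remaining error.

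**Exploration.** Let $\operatorname{osc}(s)=\widehat V(s)-\min_a\widehat Q(s,a)$. The data have exploration level $\beta\in[0,1]$ if
$$
\mathbb E\big[(\widehat V(s)-\widehat Q(s,a))^2\mid s\big]\ge\beta\operatorname{osc}(s)^2\quad\text{almost surely.}
$$
This holds for every critic when each action has conditional probability at least $\beta$. For continuous actions, it suffices that the logged action's value lies in the lower half of the range of $\widehat Q(s,\cdot)$ with probability at least $4\beta$.

**Speed.** The features have speed $\omega\in[0,1]$ if $\|\xi^\top(m-\phi(s))\|\ge\omega|\xi|_\Sigma$ for all $\xi$. The values $\beta=0$ and $\omega=0$ are always admissible, and we read $1/0=\infty$.

**Balance.** The data are *balanced* if one of the following holds for all measurable $X$:
$$
\text{(i)}\ \ |\mu'(X)-\mu(X)|\le\frac{\mu(X)}{H},\qquad
\text{(ii)}\ \ |\mu'(X)-\mu(X)|\le\frac1{2Hd_\phi}.
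$$
Stationary data are balanced. So are transitions drawn uniformly from episodes of length $N\ge2Hd_\phi$, whatever policies produced them. Indeed, $\mu'-\mu$ is then $1/N$ times the difference of the final and initial state laws.

### 4.2 Control with RLDP Representations

**How strongly is prediction error amplified?** The answer is given by two numbers $1\le\kappa\le T\le H$:
$$
\kappa=\min\Big\{H,\ \sqrt{\frac H\beta},\ \frac{\sqrt{d_\phi}}{\beta},\ \frac1{\beta\omega}\Big\},\qquad
T=\min\Big\{H,\ \frac\kappa\omega\Big\}.
$$

**Theorem 1 (Minimax RLDP control bound).** *In the setting of Section 3, let $L<\lambda_d$. Then*
$$
J(\pi^\star)-J(\widehat\pi)\le H\big(DR\,\mathcal E+D\,\varepsilon_{\rm fit}+\varepsilon_{\rm act}\big). \tag{3}
$$
*(a) For any data, (3) holds with $\mathcal E=\min\{1,H\sqrt{\bar L}\}$.*

*(b) For balanced data, (3) also holds with*
$$
\boxed{\ \mathcal E=C\big(T\sqrt\Lambda+\kappa\sqrt{\bar L}\big)\ }
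$$
*for a universal constant $C$.*

*(c) If $\Lambda=\varepsilon_{\rm fit}=0$, then $D$ may be replaced in both bounds by the single-policy coefficient $2\|q_{\pi^\star}\|$.*

Part (a) implies (2), because $\frac12(1+\sqrt{1-L/\lambda_d})\ge1-L/(2\lambda_d)\ge1-\sqrt{L/\lambda}$. It also shows that the singularity of (2) at $L=\lambda$ is removable.

Part (b) is the main improvement. With $\omega=0$ and constant $\beta$, it gives a gap of order $H^{3/2}\sqrt L$ whenever $\Lambda\le\bar L/H$. This covers unbiased predictors. It also covers deterministic environments whose whitened error is spread evenly over at least $H$ directions. With $\omega>0$, it gives a gap of order $H\sqrt L/(\beta\omega^2)$ for every predictor.

**When is no feature slow?** For centered features, it suffices that the behavior chain has a spectral gap.

**Corollary 2.** *Suppose $L<\lambda_d$, $\mu=\mu'$ and $\mathbb E\phi(s)=0$. Suppose also that $\frac12\|h(s')-h(s)\|^2\ge g\operatorname{Var}_\mu(h)$ for all $h\in L^2(\mu)$, with $g\in(0,1]$. Then (3) holds with $\mathcal E=2C\sqrt{\bar L}/(\beta g)$.*

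Centered features can be used with an intercept. A critic $k+w_a^\top\phi$ with $|k|\le RH$ is handled by replacing $r$ with $r-k/H$, which preserves control gaps and at most doubles $R$. Proofs are in Appendices A.1 and A.2.

## 5 Lower Bounds

We now ask whether Theorem 1 leaves anything to gain. Call a policy *feature-based* if it depends only on the history of features, its own actions and independent randomness. It may be designed with full knowledge of the MDP. The greedy actor with a fixed tie-breaking rule is one example.

### 5.1 Can a better planner do more with the same features?

**Theorem 3 (Matching lower bound).** *There is a universal $c>0$ with the following property. Let*
$$
\gamma\in[\tfrac12,1),\quad d\ge128,\quad \beta\in(0,\tfrac14],\quad \omega\in[0,\tfrac1{60}],\quad D_0\ge36,\quad \lambda,\ell>0,\quad \ell_0\in[0,\ell].
$$
*There is a finite MDP with four actions, together with data, an encoder, a predictor and an exact critic satisfying (1), such that:*

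- *$\mu=\mu'$, every action has conditional probability at least $\beta$, and the features have speed $\omega$;*
- *$\Sigma=I_d$, $L\le\ell$ and $\Lambda\le\ell_0$;*
- *$\|q_\pi-q_{\pi'}\|\le D_0$ for all policies $\pi,\pi'$;*
- *every feature-based policy $\pi$ satisfies*
$$
J(\pi^\star)-J(\pi)\ge cRH\min\big\{1,\ D_0(T\sqrt{\ell_0}+\kappa\sqrt\ell)\big\}.
$$

Every control gap is at most $2RH$. For $\ell<\lambda_d$, Theorems 1 and 3 therefore determine the minimax gap up to a universal constant. In particular, all four terms of $\kappa$ are needed. The rate $H^2\sqrt L$ is unavoidable when $\omega=0$ and either $\ell_0=\ell$ or $\beta\le1/H$.

### 5.2 What happens when the loss exceeds the threshold?

**Proposition 4 (Exact threshold).** *Let $\gamma\in[\frac12,1)$, $d\ge128$ and $\ell>\lambda_d$. There is an instance with an exact critic satisfying (1), $L\le\ell$ and all occupancy mismatches at most $36$, in which every feature-based policy has gap at least $\gamma RH$.*

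With an exact critic and actor, the gap is at most $DRH^2\sqrt{2\lambda_d}$ whenever $L<\lambda_d$. For small $\lambda$, the best possible guarantee thus jumps at $\lambda_d$. Both constructions are in Appendix A.3.

## 6 Conclusion

We have determined what the one-step RLDP loss guarantees for control on balanced data. Exploration limits the amplification of noise, and feature speed further limits the amplification of bias. Like the lemma they improve, our results concern population losses and a linear critic fitted through the latent model. They do not analyze successor features trained by temporal differences. The constant in Theorem 1(b) is large and unoptimized, so that part should be read as a statement about rates.

## A Appendix

We rescale rewards so that $R=1$.

### A.1 Proof of Theorem 1

Write $n=\sqrt{\bar L}$, $V=\widehat V(s)$, $V'=\widehat V(s')$, and
$$
Z=\mathbb E[V'\mid s,a],\quad \bar r=\mathbb E[r(s')\mid s,a],\quad A=V-\widehat Q(s,a)\ge0,\quad \Delta=\bar r+\gamma Z-\widehat Q(s,a).
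$$

**Conditioning.** Let $t$ be the least eigenvalue of $\Sigma$. Since $\operatorname{tr}\Sigma=d$, the deviations from $1$ of the other eigenvalues sum to $1-t$. By Cauchy–Schwarz, $\lambda\|\Sigma-I_d\|_F^2\ge\lambda_d(1-t)^2$. Hence $t\ge1-\sqrt{L/\lambda_d}>0$, and the AM–GM inequality gives
$$
\mathbb E|\phi(s')-f|^2_{\Sigma^{-1}}\le\frac{L-\lambda_d(1-t)^2}{t}
=2\lambda_d-\lambda_dt-\frac{\lambda_d-L}{t}
\le2\lambda_d-2\sqrt{\lambda_d(\lambda_d-L)}=n^2. \tag{4}
$$
Jensen's inequality then gives $\Lambda\le n^2$.

**From residuals to returns.** Discounted telescoping gives $J(\pi)=\mathbb E_\nu\widehat V+H\,\mathbb E_{d^\pi}[\Delta-A]$. Also $J(\pi)=H\,\mathbb E_{d^\pi}\bar r$. Apply each identity to $\pi^\star$ and $\widehat\pi$, subtract, and use Cauchy–Schwarz:
$$
J(\pi^\star)-J(\widehat\pi)\le H\big(D\min\{1,\|\Delta\|\}+\varepsilon_{\rm act}\big). \tag{5}
$$
By the definition of $\zeta$,
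$$
\Delta=\zeta+u^\top(m-f)+\gamma\,\mathbb E\big[\max_bw_b^\top\phi(s')-\max_bw_b^\top f\mid s,a\big]. \tag{6}
$$
Equations (1) and (4), with $1+\gamma H=H$, yield
$$
\|\Delta\|\le\varepsilon_{\rm fit}+Hn. \tag{7}
$$
Together with (5), this proves (a).

**Splitting the critic.** Fix any action and call its readout $w_0$. Set
$$
U(s)=w_0^\top\phi(s),\quad W=|w_0|_\Sigma\le H,\quad \Gamma=\|\operatorname{osc}(s)\|,\quad M=W+\Gamma.
$$
Since $|(w_a-w_b)^\top\phi|\le\operatorname{osc}$, we have $|w_a-w_b|_\Sigma\le\Gamma$ and $|w_a|_\Sigma\le M$. In (6), write $\max_bw_b^\top x=w_0^\top x+\max_b(w_b-w_0)^\top x$. The second summand is $\Gamma$-Lipschitz for $|\cdot|_{\Sigma^{-1}}$, so
$$
\|\Delta\|\le\varepsilon_{\rm fit}+(1+W)\sqrt\Lambda+\Gamma n. \tag{8}
$$
It remains to bound $W$ and $\Gamma$. We first do so in terms of
$$
K=1+2M/H+\|\Delta\|\ge1.
$$

**Lemma 5.** *For balanced data,*
$$
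\beta\Gamma^2\le22MK+4M^2n^2+2K^2, \tag{9}
$$
$$
\beta\Gamma\le2\sqrt{d_\phi}\,K, \tag{10}
$$
$$
\omega W\le K+4\Gamma. \tag{11}
$$

*Proof.* Let $F(x)=x|x|$. Suppose $\|h(s)\|\le B$ and $\sup|h|\le\sqrt{d_\phi}B$. Either form of balance, applied to $h$, $F(h)$ and $h^2$, gives
$$
|\mathbb E[h(s')-h(s)]|\le\frac BH,\qquad
|\mathbb E[F(h(s'))-F(h(s))]|\le\frac{B^2}H,\qquad
\|h(s')\|\le\sqrt2B. \tag{12}
$$
We have $\operatorname{osc}\le\sqrt{d_\phi}\Gamma$, $|U|\le\sqrt{d_\phi}W$ and $0\le\widehat V-U\le\operatorname{osc}$. So (12) applies to $h=\operatorname{osc}$ with $B=\Gamma$, and to $h=\widehat V$ with $B=M$. In particular, $\|V\|\le M$ and $\|Z\|\le\sqrt2M$.

The definition of $\Delta$ can be rearranged as
$$
V-Z=A+\eta,\qquad \eta=\bar r-Z/H-\Delta,\qquad \|\eta\|\le K. \tag{13}
$$
Since $A\ge0$, we get $(Z-V)_+\le|\eta|$. This is the sense in which values rise slowly.

*Proof of (9).* For real $x,y$,
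$$
\tfrac12(x-y)^2\le|F(x)-F(y)|\le|x-y|(|x|+|y|),
$$
$$
F(x)\le F(y)+2|y|(x-y)+(x-y)^2.
$$
The first line follows by separating equal and opposite signs. The second holds because $F'$ is $2$-Lipschitz.

Conditional expectation minimizes squared error, so (4) gives
$$
\|V'-Z\|\le\|V'-\max_bw_b^\top f\|\le Mn.
$$
As $\mathbb E[V'-Z\mid s,a]=0$, it follows that $\mathbb E[F(V')-F(Z)]\le M^2n^2$. Let $X=F(V)-F(Z)$. By (12),
$$
\mathbb EX\le M^2/H+M^2n^2\le MK/2+M^2n^2.
$$
Because $F$ is increasing, the negative part of $X$ satisfies $X_-\le|\eta|(|V|+|Z|)$. Thus $\mathbb EX_-\le(1+\sqrt2)MK$, and
$$
\|V-Z\|^2\le2\,\mathbb E|X|=2\,\mathbb EX+4\,\mathbb EX_-\le11MK+2M^2n^2.
$$
Exploration and (13) give $\beta\Gamma^2\le\|A\|^2\le2\|V-Z\|^2+2K^2$, which proves (9).

*Proof of (10).* Since $A^2\le A\operatorname{osc}(s)$, exploration gives $\mathbb E[A\mid s]\ge\beta\operatorname{osc}(s)$. By (12) and (13),
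$$
\beta\,\mathbb E\operatorname{osc}(s)\le\mathbb EA=\mathbb E[V-V']-\mathbb E\eta\le M/H+K\le2K.
$$
Combine this with $\Gamma^2\le\sqrt{d_\phi}\,\Gamma\,\mathbb E\operatorname{osc}(s)$.

*Proof of (11).* By the definition of speed and $0\le\widehat V-U\le\operatorname{osc}$,
$$
\omega W\le\|\mathbb E[U(s')\mid s,a]-U(s)\|\le\|Z-V\|+\|\operatorname{osc}(s')\|+\|\operatorname{osc}(s)\|.
$$
The three terms are at most $\Gamma+K$, $\sqrt2\Gamma$ and $\Gamma$. ∎

**Lemma 6.** *For balanced data with $\kappa<H$ and $\kappa n\le1/17$, we have $\Gamma\le268\kappa K$ and $W\le1073\,TK$.*

*Proof.* We consider the three possible values of $\kappa$. If $\kappa=\sqrt{d_\phi}/\beta$, then (10) gives $\Gamma\le2\kappa K$.

Suppose $\kappa=\sqrt{H/\beta}$. Then $\kappa<H$ implies $1/\beta\le\kappa$. From $n^2\le\beta/(16H)$ and $M\le H+\Gamma$ we get $4M^2n^2\le H/2+\beta\Gamma^2/2$. So (9) gives
$$
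\beta\Gamma^2/2\le25HK^2+22\Gamma K.
$$
Hence $\Gamma^2\le50\kappa^2K^2+44\kappa K\Gamma$, and $\Gamma\le52\kappa K$.

Suppose $\kappa=1/(\beta\omega)$. We may assume $\Gamma>K$. Then (11) gives $M\le6\Gamma/\omega$, so $4M^2n^2\le144\beta^2(\kappa n)^2\Gamma^2\le\beta\Gamma^2/2$. Now (9) gives $\beta\Gamma^2/2\le134\,\Gamma K/\omega$, that is, $\Gamma\le268\kappa K$.

In every case, (11) and $W\le H$ give $W\le\min\{H,1073\kappa K/\omega\}\le1073\,TK$. ∎

**Proof of (b).** Let $\delta=T\sqrt\Lambda+\kappa n$. By (5), it suffices to show
$$
\min\{1,\|\Delta\|\}\le\varepsilon_{\rm fit}+6500\,\delta.
$$
This is immediate if $\varepsilon_{\rm fit}>1$ or $\delta>1/5000$. It follows from (7) if $\kappa>H/5000$.

In the remaining case Lemma 6 applies, and (8) gives $\|\Delta\|\le\varepsilon_{\rm fit}+1074K\delta$. Substituting into the definition of $K$,
$$
K\le3+536\frac\kappa HK+1+1074\,\delta K\le4+K/3.
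$$
Since $K$ is finite, $K\le6$. Thus $\|\Delta\|\le\varepsilon_{\rm fit}+6444\,\delta$, and (b) holds with $C=6500$.

**Proof of (c).** Here $f=m$ and $\zeta=0$ almost surely, so (6) and Jensen's inequality give $\Delta\ge0$. Therefore $\mathbb E[(q_{\pi^\star}-q_{\widehat\pi})\Delta]\le\|q_{\pi^\star}\|\|\Delta\|$. The gap is also at most $2H\le2H\|q_{\pi^\star}\|$. So (5) holds with $2\|q_{\pi^\star}\|$ in place of $D$, and no other step uses $D$. ∎

### A.2 Proof of Corollary 2

If $\bar L>g$, the proposed $\mathcal E$ exceeds $1$ and Theorem 1(a) applies. Otherwise, orthogonality of conditional expectation and (4) give
$$
\|\xi^\top(m-\phi(s))\|^2=\|\xi^\top(\phi(s')-\phi(s))\|^2-\|\xi^\top(\phi(s')-m)\|^2\ge(2g-\bar L)|\xi|_\Sigma^2.
$$
We may thus take $\omega=\sqrt g$. Then $\kappa\le T\le1/(\beta g)$, and Theorem 1(b) with $\Lambda\le\bar L$ finishes the proof. ∎

### A.3 Proof of Theorem 3 and Proposition 4

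The agent starts in a small *gadget* and never leaves it. All prediction error occurs there. The other states are predicted perfectly and set the scale of the features. We write $\gtrsim$ for inequalities up to a universal constant.

**Parameters.** Let $\alpha=256/D_0^2\le1/5$ and $S_k=\sum_{i=0}^{k-1}\gamma^i$. Define
$$
N=\Big\lfloor\min\Big\{H,\frac d{100\beta},\frac1{3600\beta\omega^2}\Big\}\Big\rfloor\ge1,\qquad p=\frac1{10(1+\beta N)},
$$
$$
G_0=\frac{S_N\sqrt p}2,\qquad T_0=\min\Big\{H,\frac{G_0}{3\omega}\Big\}.
$$
Since $\gamma^i\ge1-i/H$ and $N\le H$, we have $N/2\le S_N\le N$. Thus $G_0\ge N/(13\sqrt{1+\beta N})$. Also $\omega^2(1+\beta N)\le2/3600$, so $G_0/(3\omega)\ge N$. With $d_\phi=d$ in the definition of $\kappa$, it follows that
$$
G_0\le N\le T_0\le H,\qquad G_0\gtrsim\min\{N,\sqrt{N/\beta}\}\gtrsim\kappa,\qquad T_0\gtrsim T. \tag{14}
$$

Each state has coordinates $(x,v,y,z)$, and actions are pairs $(a_1,a_2)\in\{\pm1\}^2$. We set
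$$
r=x,\qquad \widehat Q=T_0v+Ga_1y,\qquad G=S_N/(2Y),
$$
where $Y$ is fixed below.

**The deterministic states.** There are five closed classes outside the gadget.

1. For each $j=\pm1$, a class consisting of
$$
\mathsf{rest}_j=(0,0,0,0),\quad \mathsf{fork}_j=\Big(0,-\frac{S_N}{2T_0},jY,0\Big),\quad \mathsf{pen}_{j,k}=\Big(-1,-\frac{S_{k-1}}{T_0},0,0\Big)
$$
for $1\le k\le N$. The rest state leads to the fork. The fork leads to the rest state if $a_1=j$, and to $\mathsf{pen}_{j,N}$ otherwise. Penalty states count down in $k$, and $\mathsf{pen}_{j,1}$ leads to the rest state. Each rest or fork state has mass $p/2$ and each penalty state has mass $\beta p$. The two classes have total mass $1/5$.
2. A two-cycle $\pm(1,-\theta,0,0)$ of total mass $1/5$, where $\theta=1/((1+\gamma)T_0)$.
3. An absorbing state $(T_0/H,1,0,0)$ of mass $1/5$.
4. A two-cycle $(0,0,0,\pm Y')$ of total mass $2/5-\alpha$.

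Mass is split equally within each two-cycle. At $\mathsf{fork}_j$, the behavior policy takes each action with $a_1=-j$ with probability $\beta$, and each other action with probability $1/2-\beta$. Everywhere else, including the gadget, it is uniform. The masses above are stationary.

The critic equals $0$ at rest states, $0$ or $-S_N$ at forks according to whether $a_1=j$, and $-S_{k-1}$ at $\mathsf{pen}_{j,k}$. In items 2–4 it equals $\mp1/(1+\gamma)$, $T_0$ and $0$. Using $S_k=1+\gamma S_{k-1}$, these values satisfy $\widehat Q(s,a)=r(s')+\gamma\widehat V(s')$.

**The gadgets.** We use one of two gadgets, with mass $\alpha$. Its states carry an extra bit $b\in\{\pm1\}$, redrawn uniformly and independently at every step.

*Noise gadget.* Let $\sigma=\min\{\sqrt{\ell/\alpha},1,1/(2G_0)\}$. States have $x\in\{0,\pm G\sigma\}$, $v=0$ and $(y,z)\in\{(\pm\sigma,0),(0,\pm\sigma)\}$. With a fresh fair sign, the transition is
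$$
x'=Ga_1y,\qquad (y',z')=\begin{cases}(\pm\sigma,0)&\text{if }a_2=b,\\(0,\pm\sigma)&\text{otherwise.}\end{cases}
$$
Under the stationary law, $x$, $(y,z)$ and $b$ are independent. The last two are uniform, and $x$ takes the values $0,\pm G\sigma$ with probabilities $\frac12,\frac14,\frac14$.

*Bias gadget, for $\ell_0>0$.* Let $\sigma=\min\{\sqrt{\ell_0/(40\alpha)},1/T_0\}$. States have $x=\pm T_0\sigma$, $v=\pm\sigma$ and $y=z=0$. The transition is $x'=T_0v$, $v'=\sigma a_2b$. The uniform law on the eight states is stationary.

In both cases the initial law is the stationary law of the gadget. Choose $Y,Y'>0$ so that $\mathbb Ey^2=\mathbb Ez^2=1$. The gadget contributes at most $\alpha/2$ to each moment, so $pY^2$ and $(2/5-\alpha)Y'^2$ lie in $[0.9,1]$. Hence $G_0\le G\le2G_0$. At every state $|x|,|v|\le1$ and $|\widehat Q|\le H$.

**The encoder.** By symmetry, $y$ and $z$ are orthonormal and orthogonal to $x$ and $v$. Items 2 and 3 show that the second-moment matrix of $(x,v)$ dominates one fifth of
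$$
\begin{pmatrix}1\\-\theta\end{pmatrix}\begin{pmatrix}1\\-\theta\end{pmatrix}^{\!\top}
+\begin{pmatrix}T_0/H\\1\end{pmatrix}\begin{pmatrix}T_0/H\\1\end{pmatrix}^{\!\top}.
$$
This sum has determinant at least $1$ and trace at most $4$. So the second moment of $(x,v)$ dominates $I_2/20$.

Apply Gram–Schmidt in $L^2(\mu)$ to $(x,v,y,z)$, obtaining $h=(h_1,h_2,y,z)$. At every state,
$$
|h|^2\le40+1/p\le50+d/10\le d/2.
$$
To reach the sphere in $\mathbb R^d$, give each of the six classes an orthonormal basis of $\mathbb R^{d-4}$, chosen so that the six sets of signed basis vectors are disjoint. Augment each state by a label $e$ from the set of its class. Within a class, the label is uniform and independent of the rest of the state, under both $\mu$ and $\nu$. It changes to $-e$ at each step. Define
$$
\phi=\big(h,\ \sqrt{d-|h|^2}\;e\big). \tag{15}
$$
Then $|\phi|^2=d$. Within each class $\mathbb Ee=0$ and $\mathbb Eee^\top=I/(d-4)$, while overall $\mathbb E|h|^2=4$. Hence $\Sigma=I_d$. The reward and critic are linear in $\phi$ and satisfy (1).

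The features determine the whole state except $b$. Outside the gadget we can therefore let $f$ be the true next feature vector. The latent Bellman equation holds there.

**Speed.** Consider the function $\xi_1x+\xi_2v+\xi_3y+\xi_4z$. Since $|x|,|v|,\theta\le1$, its squared norm is at most
$$
4(\xi_1-\theta\xi_2)^2+6\xi_2^2+\xi_3^2+\xi_4^2.
$$
Counting only the two-cycles and the transitions from rest states to forks, the squared norm of its conditional mean increment is at least
$$
\tfrac45(\xi_1-\theta\xi_2)^2+(G_0/T_0)^2\xi_2^2+0.9\,\xi_3^2+3.6\,\xi_4^2.
$$
The ratio is at least $G_0^2/(9T_0^2)\ge\omega^2$.

The last $d-4$ coordinates of $m-\phi$ equal $-\tau e$, where $\tau\ge\sqrt{d-|h|^2}$ does not depend on $e$. These coordinates thus have speed at least $1$. Cross terms vanish by symmetry of $e$, so $\phi$ has speed $\omega$.

**Coverage.** Ignoring labels, each state-action pair in the gadget has mass at least $\alpha/128$. The label remains uniform under every policy. Hence $0\le q_\pi\le128/\alpha$, and
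$$
\|q_\pi-q_{\pi'}\|^2\le\|q_\pi\|^2+\|q_{\pi'}\|^2\le256/\alpha=D_0^2.
$$

**The gap in the noise gadget.** The norm of the next $h$ is determined by $x'$. So $m$ does not depend on $b$, and we may take $f=m$. Then $\Lambda=0$ and $L=\alpha\sigma^2\le\ell$. The latent Bellman equation holds because $u^\top f=Ga_1y=\widehat Q$ and every critic readout vanishes on $f$.

Under any policy, $r(s_{t+1})\le G|y_t|$. The policy with $a_1y=|y|$ and $a_2=b$ attains equality and has $|y_t|=\sigma$ for $t\ge1$. For a feature-based policy, $a_2$ is independent of the current bit, so $|y_t|$ has mean $\sigma/2$. By (14), its gap is at least
$$
\gamma HG\sigma/2\gtrsim H\min\{1,D_0\kappa\sqrt\ell\}.
$$

**The gap in the bias gadget.** Let $f$ be the vector (15) for coordinates $(x',0,0,0)$ and label $-e$. Again $u^\top f=\widehat Q$ and every critic readout vanishes on $f$. The error in $h$ has squared length at most $20\sigma^2$, and (15) is $\sqrt2$-Lipschitz in $h$ on $|h|^2\le d/2$. Therefore $\Lambda\le L\le40\alpha\sigma^2\le\ell_0$.

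The policy $a_2=b$ has $r(s_{t+1})=T_0\sigma$ for $t\ge1$. A feature-based policy has expected reward $0$ at these times, and $r(s_1)$ does not depend on the policy. The gap is thus at least
$$
\gamma HT_0\sigma\gtrsim H\min\{1,D_0T\sqrt{\ell_0}\}.
$$
Choosing the gadget with the larger bound proves Theorem 3. ∎

**Proof of Proposition 4.** Take $\beta=1/4$, $\omega=0$, $D_0=36$, and the bias gadget with $\sigma=1/T_0$. The gap is at least $\gamma H$. Among the coordinates of $h$, only $h_2$ is mispredicted, because $h_1$ is a multiple of $x$.

For $t\in(0,1)$ let $\chi=(d-t^2)/(d-1)$. In both the encoder and the predictor, replace $h$ in (15) by
$$
(\sqrt\chi\,h_1,\ t\,h_2,\ \sqrt\chi\,y,\ \sqrt\chi\,z).
$$
Its squared length is at most $\chi d/2\le2d/3$. Rescale the readouts so that the reward and critic remain the same functions. Exactness, (1), coverage and the gap are unchanged.

The new $\Sigma$ has one eigenvalue $t^2$ and $d-1$ eigenvalues $\chi$, since $(d-3\chi-t^2)/(d-4)=\chi$. The regularization term is therefore $\lambda_d(1-t^2)^2$. The prediction loss is $O(t^2)$, because (15) is Lipschitz on $|h|^2\le2d/3$. So $L\to\lambda_d$ as $t\to0$, and $L\le\ell$ for small $t$. ∎
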